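# Four Representatives Suffice: Tight Bounds for Approximate Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate support vector machine (SVM) is trained on the weighted feature-space centers of $k$ clusters. The PAC bound of Cao and Boley depends on the clusters only through the hinge loss on the $n$ original data. We determine how far this term can be reduced. Let $\eta=\chi^2/(\lambda n)$, where $\chi$ bounds the feature norms and $\lambda$ is the regularization coefficient. For $4\le k\le n/4$ and $\chi^2/(nk)\le\lambda\le\chi^2/32$, in the worst case over datasets and kernels, the best partition exceeds the hinge loss of the exact SVM by $\Theta((\eta+\sqrt\eta)/k)$ and its regularized risk by $\Theta(\eta/k)$. Consequently, four representatives attain the fast PAC rate known for the regularized risk of the exact SVM, while three can force a constant error rate. We also prove tight bounds for approximating a hard margin and for rules that cluster each class separately.

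**Keyword:** Support Vector Machines, Approximate Solutions, Lower Bounds, Generalization Bounds

## 1 Introduction

Two ways of shrinking the training problem of an SVM are in common use.

The first keeps a subset of the data, called a coreset [8, 15]. Its limits are well understood for hard margins: approximating a margin $\gamma$ within a factor $1-\varepsilon$ takes a coreset of size $\Theta(\chi^2/(\gamma^2\varepsilon))$ in the worst case [8].

The second partitions each class and replaces every cluster by its center. Cao and Boley [4] related the quality of the resulting *approximate SVM* to the kernel $k$-means objective. Park and Klabjan [13] split clusters until the exact SVM is recovered, which may leave $n$ clusters. Neither analysis guarantees high accuracy with a bounded number of clusters.

In [5], Cao and Boley stated a PAC bound for arbitrary partitions and asked whether a specific clustering algorithm would give a better one. Their bound adds a partition-independent quantity to the hinge loss on the original data. We ask how small any clustering algorithm can make that loss.

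The main result, Theorem 3.1, answers this up to absolute constants in the range given in the abstract. Its upper bounds hold for every bounded kernel, dataset and $\lambda>0$, and its lower bounds apply to every partition of a hard dataset. Three further theorems complete the picture.

- Four representatives give a fast PAC bound, and three can fail even on separable data (Theorem 3.2).
- A hard margin is approximated with $\Theta(\chi/(\gamma\sqrt\varepsilon))$ representatives in the worst case, the square root of the coreset size (Theorem 3.3).
- If each class is clustered without seeing the other, the optimal worst-case excess regularized risk is of order $\chi/\sqrt{\lambda\log k}$, provided this is at most 1 and $\lambda\le\chi^2/32$. It does not vanish as $n$ grows (Theorem 3.4).

These results concern what representatives can achieve. We do not claim that our partitions can be found faster than the exact SVM.

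Section 2 describes the partitioning rule, section 3 proves the bounds, section 4 relates them to earlier work, and section 5 concludes.

## 2 Approximate Support Vector Machines

We use the setting of [5], which has no bias term. The dataset is $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $y_i=\pm1$, and the feature map satisfies $\|\phi(\mathbf x)\|\le\chi$. For $f(\mathbf x)=\langle\mathbf w,\phi(\mathbf x)\rangle$, put

$$R(f)=R_{\rm emp}(f)+\lambda\|\mathbf w\|^2,\qquad R_{\rm emp}(f)=\frac1n\sum_i(1-y_if(\mathbf x_i))^+,$$

where $t^\pm=\max(\pm t,0)$. The exact SVM $f^*$ minimizes $R$.

In a *partition* $\mathcal P$, every cluster lies within one class. The approximate SVM $\widetilde f$ minimizes the functional obtained by replacing each $\phi(\mathbf x_i)$ with the mean of its cluster. We evaluate it on the original data:

$$\Delta(\mathcal P)=R(\widetilde f)-R(f^*),\qquad \Delta_{\rm emp}(\mathcal P)=R_{\rm emp}(\widetilde f)-R_{\rm emp}(f^*).$$

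It is convenient to rescale. Let $\eta=\chi^2/(\lambda n)$, $T=2/\eta$, $\mathbf u=T\chi\mathbf w$ and $\mathbf v_i=y_i\phi(\mathbf x_i)/\chi$, so that $\|\mathbf v_i\|\le1$. The *residual* of datum $i$ is

$$r_i(\mathbf u)=T-\langle\mathbf u,\mathbf v_i\rangle=T(1-y_if(\mathbf x_i)).$$

With $\mathbf u_\alpha=\sum_i\alpha_i\mathbf v_i$, the primal and dual objectives are

$$P(\mathbf u)=\tfrac12\|\mathbf u\|^2+\sum_i r_i(\mathbf u)^+=nT\,R(f),\qquad Q(\alpha)=T\sum_i\alpha_i-\tfrac12\|\mathbf u_\alpha\|^2.$$

Write $\mathbf u^*$ and $\widetilde{\mathbf u}$ for the exact and approximate solutions, and $P^*=P(\mathbf u^*)$. Let $V(\mathcal P)$ be the maximum of $Q$ over the vectors in $[0,1]^n$ that are constant on clusters, and let $\widetilde\alpha$ attain it. Then $\widetilde{\mathbf u}=\mathbf u_{\widetilde\alpha}$ and $V(\mathcal P)\le P^*$. These and other standard facts are listed as Properties I–IV in the Appendix.

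Averaging a cluster $C$ lowers its scaled loss by

$$J_C(\mathbf u)=\sum_{i\in C}r_i^+-\Big(\sum_{i\in C}r_i\Big)^+=\min\Big\{\sum_{i\in C}r_i^+,\ \sum_{i\in C}r_i^-\Big\}.\tag{2.1}$$

This is zero unless $C$ is *mixed*, meaning that it contains both a positive and a negative residual. With $J=\sum_CJ_C$,

$$nT\,\Delta(\mathcal P)=V(\mathcal P)+J(\widetilde{\mathbf u})-P^*\le J(\widetilde{\mathbf u}).\tag{2.2}$$

Algorithm 1 chooses, among partitions with capped cluster sizes, one whose reduced problem has the largest optimal value.

---

**Algorithm 1** Algorithm $\mathcal A_{\max}$

**Require:** Dataset $\mathcal D$ with class sizes $n_y$, kernel, coefficient $\lambda$, number $k\ge4$.

1. Put $m=\lfloor k/4\rfloor$ and $b_y=\lceil n_y/m\rceil$. For $\alpha\in[0,1]^n$, let $S_{y,\theta}=\{i:y_i=y,\ \alpha_i=\theta\}$ be the set of data of class $y$ at *level* $\theta$. Call $\alpha$ *admissible* if $\sum_\theta\lceil|S_{y,\theta}|/b_y\rceil\le2m$ for each nonempty class.
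2. Choose an admissible $\alpha$ maximizing $Q$.
3. Sort each $S_{y,\theta}$ by the residuals $r_i(\mathbf u_\alpha)$, and cut it into $\lceil|S_{y,\theta}|/b_y\rceil$ consecutive clusters of size at most $b_y$.
4. **return** This partition, which has at most $k$ clusters, and its approximate SVM.

---

**Remark 2.1.** A vector is admissible exactly when it is constant on the clusters of a partition having, in each class $y$, at most $2m$ clusters, all of size at most $b_y$. The admissible set is therefore compact, and step 2 is well defined. Every vector in $[0,1]^n$ that is constant on the returned clusters is admissible. Hence $V(\mathcal P)=Q(\alpha)$ and $\widetilde{\mathbf u}=\mathbf u_\alpha$. ■

## 3 Performance of the Best Partition

### 3.1 Analysis of Algorithm $\mathcal A_{\max}$

By (2.1), it is enough to bound the residuals of a cluster on one side. Exchanging data between clusters gives such bounds.

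**LEMMA 3.1.** *The partition returned by $\mathcal A_{\max}$ satisfies $J(\widetilde{\mathbf u})\le2n/m$. Hence $\Delta\le\eta/m$.*

*Proof.* Fix a nonempty class $y$, and write $b=b_y$ and $r_i=r_i(\mathbf u_\alpha)$. Because of the sorting, each level has at most one mixed cluster. Let $C_1,\dots,C_s$ be the mixed clusters of the class, with levels $\theta_1<\dots<\theta_s$. Since $b-1\le n_y/m$, it suffices to prove $\sum_lJ_{C_l}\le2(b-1)$. This is trivial if $s=0$.

Suppose $s\ge2$. For $l<s$, put $g=\theta_{l+1}-\theta_l$. Choose $i\in C_l$ with the largest residual and $j\in C_{l+1}$ with the smallest, so that $r_i>0>r_j$. Exchanging $\alpha_i$ and $\alpha_j$ preserves admissibility and so cannot increase $Q$. By Property II,

$$g(r_i-r_j)\le\tfrac12g^2\|\mathbf v_i-\mathbf v_j\|^2\le2g^2.\tag{3.3}$$

A mixed cluster has at most $b-1$ residuals of either sign. Thus (2.1) gives

$$J_{C_l}+J_{C_{l+1}}\le(b-1)(r_i-r_j)\le2(b-1)(\theta_{l+1}-\theta_l).$$

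Summing over $l$ proves the claim, since the levels lie in $[0,1]$.

Suppose $s=1$. We first find a value $\theta'\ne\theta_1$ to which any single coordinate in $C_1$ can be changed without losing admissibility. If another level set of the class has a size not divisible by $b$, take its level. Otherwise the class uses only $\lceil n_y/b\rceil\le m<2m$ clusters, and any other value in $[0,1]$ will do. Property II gives

$$(\theta'-\theta_1)r_i\le\tfrac12(\theta'-\theta_1)^2\qquad(i\in C_1).\tag{3.4}$$

So the residuals in $C_1$ are all at most $1/2$ or all at least $-1/2$. In either case $J_{C_1}\le(b-1)/2$.

The bound on $\Delta$ follows from (2.2). ■

**LEMMA 3.2.** *The same partition satisfies $\Delta_{\rm emp}\le(\eta+\sqrt{\eta/8})/m$.*

*Proof.* Every vector with entries in $\{0,1/m,\dots,1\}$ is admissible, because its count in step 1 is less than $m+1+n_y/b_y\le2m+1$. Round the coordinates of an exact dual solution to neighboring points of this grid, independently and without bias. Each variance is at most $1/(4m^2)$, so Property II gives $V(\mathcal P)\ge P^*-n/(8m^2)$.

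Property I now gives $\|\widetilde{\mathbf u}-\mathbf u^*\|\le\sqrt n/(2m)$, and Property IV gives $\|\mathbf u^*\|\le\sqrt{nT}$. Therefore

$$nT\Delta_{\rm emp}=nT\Delta+\tfrac12(\|\mathbf u^*\|^2-\|\widetilde{\mathbf u}\|^2)\le nT\Delta+\|\mathbf u^*\|\,\|\widetilde{\mathbf u}-\mathbf u^*\|\le\frac{2n}m+\frac{n\sqrt T}{2m}.\quad■$$

**Remark 3.1.** Local search achieves $\Delta\le2\eta/m$. Put $G=2nm$, restrict $\alpha$ to admissible vectors with entries in $\mathbb Z/G$, and start from $0$. Perform any of the following steps as long as it gains more than $G^{-2}$:

- exchange two coordinates within a class;
- change one coordinate;
- form the partition of step 3, solve its dual, and round the levels to the nearest grid points.

Since $Q\le nT$, there are at most $nTG^2$ steps. This is at most $8n^4m^2$ when $\lambda\le\chi^2$.

Distinct levels differ by at least $1/G$. At termination, (3.3) and (3.4) therefore hold with constants $3$ and $3/2$, so $J(\mathbf u_\alpha)\le3n/m$. The rounding in the third step loses at most $n^2/(8G^2)$: its linear term in Property II vanishes, because clusters at interior levels have residual sum zero and the other levels do not move. Hence $V(\mathcal P)-Q(\alpha)\le(1+n^2/8)/G^2$, and Property III gives $\|\widetilde{\mathbf u}-\mathbf u_\alpha\|\le1/m$. As $J$ is $n$-Lipschitz, $J(\widetilde{\mathbf u})\le4n/m$. ■

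### 3.2 Lower Bounds

All our examples use the linear kernel. Any labels and any vectors with $\|\mathbf v_i\|\le1$ are realized by $\mathbf x_i=\chi y_i\mathbf v_i$.

Define $\mathbf a\in\mathbb R^N$ by $a_i=\frac14+\frac{2i-1}{4N}$. Its entries lie in $[1/4,3/4]$ and sum to $N/2$.

**LEMMA 3.3.** *If $\mathbf z\in\mathbb R^N$ has at most $k\le N/2$ distinct entries, then $\|t\mathbf a-\mathbf z\|_1\ge|t|N/(11k)$ for every real $t$.*

*Proof.* By scaling, assume $t=1$. The progression $\mathbf a$ has step $1/(2N)$. Pairing extreme terms shows that any $s$ of its terms have total distance at least $\lfloor s^2/4\rfloor/(2N)\ge(s^2-1)/(8N)$ from any number. Summing over the level sets of $\mathbf z$ gives at least $(N^2/k-k)/(8N)\ge3N/(32k)$. ■

For the first dataset, take $N=n$. Let $\Pi$ be the projection of $\mathbb R^n$ onto $\mathbf a^\perp$, and let $\mathbf e_0$ be a unit vector orthogonal to $\mathbb R^n$. For $\sigma^2\le3/4$ and arbitrary labels, set

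$$\mathbf v_i=\sigma\mathbf e_0+\tfrac12\Pi\mathbf e_i.\tag{3.5}$$

For $\alpha\ge0$, write $s=\sum_i\alpha_i$ and $\xi=\Pi\alpha=\alpha-t\mathbf a$. Since $\|\mathbf a\|^2\le3n/8$,

$$\mathbf u_\alpha=\sigma s\,\mathbf e_0+\tfrac12\xi,\qquad\langle\mathbf u_\alpha,\mathbf v_i\rangle=\sigma^2s+\tfrac14\xi_i,\qquad t=\frac{\langle\mathbf a,\alpha\rangle}{\|\mathbf a\|^2}\ge\frac{2s}{3n}.\tag{3.6}$$

**LEMMA 3.4.** *Let $4\le k\le n/4$, $\lambda\le\chi^2/32$ and $\eta\le k$. On some dataset of size $n$, every partition with at most $k$ clusters has $\Delta_{\rm emp}\ge\Delta\ge\eta/(2200k)$.*

*Proof.* Use (3.5) with $\sigma^2=2T/n=4\lambda/\chi^2$. All residuals vanish at $\mathbf u_{\mathbf a}$. By Property I, $\mathbf a$ is an exact dual solution and $R_{\rm emp}(f^*)=0$. Applying (3.6) to $\widetilde\alpha$ and using Property I again,

$$nT\Delta\ge\tfrac12\sigma^2(s-n/2)^2+\tfrac14\sum_i|r_i(\widetilde{\mathbf u})|.$$

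If $s\le n/4$, the first term gives $\Delta\ge1/16$, which suffices since $\eta\le k$.

Otherwise $t\ge1/6$. We have $4r_i=ta_i-z_i$, where $z_i=\widetilde\alpha_i+4\sigma^2s-4T$ takes at most $k$ values. By Lemma 3.3, the second term is at least $n/(1056k)$, so $\Delta\ge\eta/(2112k)$.

Finally, Property IV gives $\|\widetilde{\mathbf u}\|^2\le2P^*=\|\mathbf u^*\|^2$. Hence $\Delta_{\rm emp}\ge\Delta$. ■

In the second dataset, one class supplies a component of $\mathbf u^*$ that helps the other class. A few centers cannot reproduce this component without adding a large error in other directions.

**LEMMA 3.5.** *Let $4\le k\le n/4$, $\lambda\le\chi^2/32$ and $\eta\le1$. On some dataset of size $n$, every partition with at most $k$ clusters has $\Delta_{\rm emp}\ge\sqrt\eta/(2200k)$.*

*Proof.* Take $N=\lfloor n/2\rfloor$ positive data and $N'=n-N$ negative data. Then $N\ge2k\ge8$ and $N\ge n/3$. Put $\mathbf c=\mathbf a-\frac12\mathbf 1$, so that $\|\mathbf c\|^2=(N^2-1)/(48N)\ge N/49$. Define $\rho$ and $\omega>0$ by

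$$\rho=\frac{\sqrt N}{64k},\qquad\omega(\omega+\rho)=\frac{NT}2.$$

Since $T\ge2$, we have $\omega\ge2\rho$. It follows that $\omega^2\ge NT/3$ and $\omega-\rho\ge\sqrt{NT}/4$.

Let $\Pi'$ project $\mathbb R^N$ onto $\{\mathbf 1,\mathbf c\}^\perp$, and let $\mathbf p,\mathbf q$ be orthonormal vectors orthogonal to $\mathbb R^N$. Set

$$\mathbf v_i=\frac T\omega\mathbf p+\frac{\rho c_i}{\|\mathbf c\|^2}(\mathbf q-\mathbf p)+\tfrac12\Pi'\mathbf e_i\quad(y_i=1),\qquad\mathbf v_j=\frac{\omega-\rho}{N'}\mathbf q\quad(y_j=-1).$$

As $T\le n/16$, the three terms of $\mathbf v_i$ have norms at most $3/4$, $1/10$ and $1/2$. The last is orthogonal to the others, so $\|\mathbf v_i\|\le1$. Also $\|\mathbf v_j\|\le\sqrt{T/(2N)}\le1$.

The coefficients $(\mathbf a,\mathbf 1)$ give the vector $\omega(\mathbf p+\mathbf q)$. At this vector the positive data have residual zero, and the negative data have residual at least $T/2$. By Property I it equals $\mathbf u^*$.

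The coefficients $(\frac12\mathbf 1,\mathbf 1)$ are constant on the clusters of every partition and give $\mathbf u^*-\rho(\mathbf q-\mathbf p)$. By Property I their dual value is $P^*-\rho^2$. Hence $V(\mathcal P)\ge P^*-\rho^2$, and so $\|\widetilde{\mathbf u}-\mathbf u^*\|\le\sqrt2\rho$.

Let $\beta$ be the restriction of $\widetilde\alpha$ to the positive class, and put $t=\langle\mathbf c,\beta\rangle/\|\mathbf c\|^2$. Then $\Pi'\beta=\mathbf z-t\mathbf a$, where $\mathbf z$ differs from $\beta$ by a constant vector. Lemma 3.3 and the Cauchy–Schwarz inequality give

$$\sqrt2\rho\ge\tfrac12\|\Pi'\beta\|\ge\frac{|t|\sqrt N}{22k}.$$

Thus $|t|\le1/2$, and

$$\langle\widetilde{\mathbf u},\mathbf q\rangle\le t\rho+(\omega-\rho)\le\omega-\rho/2.$$

The scaled loss of the negative class therefore rises by at least $(\omega-\rho)\rho/2\ge N\sqrt T/(512k)$. The loss of the positive class was zero and cannot fall. Dividing by $nT$ finishes the proof. ■

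Lemmas 3.1, 3.2, 3.4 and 3.5 combine into the main result.

**THEOREM 3.1.** *Let $k\ge4$ and $\eta=\chi^2/(\lambda n)$. For every bounded kernel, dataset and $\lambda>0$, algorithm $\mathcal A_{\max}$ uses at most $k$ representatives and achieves*

$$\Delta\le\frac{\eta}{\lfloor k/4\rfloor},\qquad\Delta_{\rm emp}\le\frac{\eta+\sqrt{\eta/8}}{\lfloor k/4\rfloor}.$$

*If $k\le n/4$ and $\chi^2/(nk)\le\lambda\le\chi^2/32$, both bounds are optimal up to absolute constants. That is, for each of the inequalities*

$$\Delta\ge\frac\eta{2200k},\qquad\Delta_{\rm emp}\ge\frac{\max(\eta,\sqrt\eta)}{2200k},$$

*there is a dataset of size $n$ with the linear kernel on which it holds for all partitions with at most $k$ clusters.*

### 3.3 Generalization Performance

Let the $n\ge2$ data be drawn independently from $\mathbb P$. Write $\operatorname{err}(f)=\mathbb P[yf(\mathbf x)\le0]$ and $F(f)=\mathbb E(1-yf(\mathbf x))^++\lambda\|\mathbf w\|^2$. We use two published bounds. Each holds with probability at least $1-\delta$, with absolute implied constants.

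- Sridharan, Shalev-Shwartz and Srebro [14, Theorem 1] show that, simultaneously for all $f$,
$$F(f)-\inf F\le2\,(R(f)-R(f^*))+O(\eta\ln(e/\delta)).\tag{3.7}$$
- Grønlund, Kamma and Larsen [9, Theorem 2 and the remark on Hilbert spaces] show that, for all unit vectors $\mathbf w$ and all $\tau>0$,
$$\operatorname{err}(f)\le\frac2n\,\#\{i:y_if(\mathbf x_i)\le\tau\}+O\Big(\frac{(\chi/\tau)^2\ln n+\ln(1/\delta)}n\Big).\tag{3.8}$$

A dataset or distribution *has margin* $\gamma$ if some unit vector $\mathbf w$ satisfies $yf(\mathbf x)\ge\gamma$ on it.

**THEOREM 3.2.** *Let $\widetilde f$ be returned by $\mathcal A_{\max}$ with $k=4$.*

*(i) For every $\mathbb P$ and $\lambda>0$, with probability at least $1-\delta$,*
$$\operatorname{err}(\widetilde f)\le F(\widetilde f)\le\inf F+O\Big(\frac{\chi^2\ln(e/\delta)}{\lambda n}\Big).$$

*(ii) If $\mathbb P$ has margin $\gamma$ and $\lambda=\chi^2/n$, then with probability at least $1-\delta$,*
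$$\operatorname{err}(\widetilde f)=O\Big(\frac{(\chi/\gamma)^2\ln n+\ln(1/\delta)}n\Big).$$

*(iii) In contrast, there is a distribution on $\mathbb R^4$ with margin $\chi/\sqrt8$ for which, with probability $1-e^{-\Omega(n)}$, every approximate SVM with at most three representatives has error rate at least $1/8$, for every $\lambda$.*

*Proof.* Part (i) follows from Lemma 3.1 and (3.7).

For (ii), note that when $m=1$, admissibility means at most two levels per class. Each cluster $C$, at level $\theta$, therefore has a value $\theta'\neq\theta$ to which any one of its coordinates can move. As in (3.4), its residuals are all at most $1/2$ if $\theta'>\theta$, and all at least $-\theta/2$ if $\theta'<\theta$. In both cases

$$\sum_{i\in C}(r_i-\tfrac12)^+\le\Big(\sum_{i\in C}r_i\Big)^++\tfrac12|C|\theta.$$

Summing over clusters and using Property IV,

$$\tfrac12\|\widetilde{\mathbf u}\|^2+\sum_i(r_i-\tfrac12)^+\le(1+1/T)P^*.$$

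Here $T=2$ and $R(f^*)\le\lambda/\gamma^2$, so

$$\lambda\|\widetilde{\mathbf w}\|^2+\frac1n\sum_i\big(\tfrac34-y_i\widetilde f(\mathbf x_i)\big)^+\le\frac{3\lambda}{2\gamma^2}.$$

Thus $\|\widetilde{\mathbf w}\|^2\le3/(2\gamma^2)$, and at most $6\chi^2/\gamma^2$ data have $y_i\widetilde f(\mathbf x_i)\le1/2$. Since $\widetilde\alpha\ne0$ and the data are separable, $\widetilde{\mathbf w}\ne0$. Apply (3.8) to its direction with $\tau=1/(2\|\widetilde{\mathbf w}\|)$.

For (iii), make the classes equally likely and place them in orthogonal planes. In each plane, let $\mathbf v=(1/2,\sqrt3/2)$ with conditional probability $3/4$, and $\mathbf v=(1/2,-\sqrt3/2)$ otherwise. The vector $(1,0,1,0)/\sqrt2$ gives the stated margin. With probability $1-e^{-\Omega(n)}$, both classes occur and more than $2/3$ of each is of the first type.

With at most three representatives, some class is a single cluster. Its dual coefficient is positive, since otherwise its residuals would all equal $T$ and raising the coefficient would increase $Q$. The component of $\widetilde{\mathbf u}$ in its plane is therefore a positive multiple of its mean. This mean has inner product less than $\frac14-\frac34\cdot\frac13=0$ with the second type, which has probability $1/8$. ■

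### 3.4 Separable Data

We now require a large margin on every training datum.

**THEOREM 3.3.** *Let $0<\varepsilon\le1$.*

*(i) If $\mathcal D$ has margin $\gamma$ and $\lambda<\gamma^2/(2n)$, some partition with at most $8+7\chi/(\gamma\sqrt\varepsilon)$ clusters gives $\|\widetilde{\mathbf w}\|\le1/\gamma$ and $y_i\widetilde f(\mathbf x_i)\ge1-\varepsilon$ for all $i$.*

*(ii) If $\gamma\le\chi/2$ and $k<\chi/(23\gamma\sqrt\varepsilon)$, there is a dataset with margin $\gamma$ on which every approximate SVM with at most $k$ representatives has $\min_iy_i\widetilde f(\mathbf x_i)<(1-\varepsilon)\gamma\|\widetilde{\mathbf w}\|$, for every $\lambda$.*

*Proof.* (i) Put $M=\chi^2/\gamma^2$, so that $P^*\le T^2M/2$. For every partition, Property IV gives $\|\widetilde{\mathbf w}\|\le1/\gamma$ and $\sum_i\widetilde\alpha_i\le TM<1$. The constraints $\alpha_i\le1$ are inactive, and by concavity they can be dropped.

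Choose $\mathcal P$ to maximize $V(\mathcal P)-\frac12\varepsilon^2T^2|\mathcal P|$. If some $r_i>\varepsilon T$, making $i$ a singleton and raising $\widetilde\alpha_i$ by $r_i$ would gain at least $r_i^2/2$, contradicting this choice. This proves the margin bound.

It remains to count clusters. Within a class the levels are distinct, since clusters at equal levels could be merged at no loss. Write them as $T\theta_1<\dots<T\theta_q$, with cluster sizes $n_j$. Then $\sum_jn_j\theta_j\le M$.

For $1<j<q$, we can remove cluster $j$ by rounding its coordinates to the two adjacent levels, independently and without bias. Property II and the choice of $\mathcal P$ imply

$$n_j(\theta_{j+1}-\theta_j)(\theta_j-\theta_{j-1})\ge\varepsilon^2.$$

Put $s_j=\sqrt{\theta_j}$ and $d_j=s_{j+1}-s_j$. Since $d_{j-1}\le s_j$,

$$(\theta_{j+1}-\theta_j)(\theta_j-\theta_{j-1})\le d_j(2s_j+d_j)\cdot2s_jd_{j-1}\le2\theta_j(d_{j-1}+d_j)^2.$$

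Hence $n_j\theta_j\ge\varepsilon^2/(2(d_{j-1}+d_j)^2)$.

Let $h=\lceil q/2\rceil$ and $L=h-2$. If $L\le0$, then $q\le4$. Otherwise $\theta_h\le M/L$, because at least $L$ clusters have index at least $h$. Also $\sum_{1<j<h}(d_{j-1}+d_j)\le2s_h$. Convexity of $x^{-2}$ now gives

$$M\ge\sum_{1<j<h}n_j\theta_j\ge\frac{\varepsilon^2L^3}{8\theta_h}\ge\frac{\varepsilon^2L^4}{8M}.$$

So $q\le2L+4\le3.5\sqrt{M/\varepsilon}+4$ in each class.

(ii) Use (3.5) with $n=2k$ and $\sigma=\gamma/\chi$. The direction $\mathbf e_0$ has margin $\gamma$. Apply (3.6) to $\widetilde\alpha\ne0$. Since $\langle\mathbf a,\xi\rangle=0$, Lemma 3.3 gives

$$\sum_ia_i\xi_i^-=\tfrac12\sum_ia_i|\xi_i|\ge\frac{tn}{88k}.$$

As $\sum_ia_i=n/2$, some $i$ has $\xi_i\le-t/(44k)\le-s/(132k^2)$. For this $i$,

$$\langle\widetilde{\mathbf u},\mathbf v_i\rangle\le s\Big(\sigma^2-\frac1{528k^2}\Big)<(1-\varepsilon)\sigma^2s\le(1-\varepsilon)\sigma\|\widetilde{\mathbf u}\|.\quad■$$

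### 3.5 Clustering Each Class Separately

Call a rule *class-wise* if the partition of each class depends only on that class, the kernel, $n$, $k$, $\lambda$ and possibly a random seed. Running kernel $k$-means within each class is an example.

**THEOREM 3.4.** *Let $k\ge2$. Some class-wise rule with at most $k$ clusters always achieves $\Delta\le\chi/\sqrt{2\lambda\lfloor\log_2k\rfloor}$. Conversely, if $\lambda\le\chi^2/32$, then for every such rule there are arbitrarily large datasets with*

$$\mathbb E\,\Delta=\Omega\big(\min\{1,\ \chi/\sqrt{\lambda\ln k}\}\big).$$

*Proof.* Put $t=\lfloor\log_2k\rfloor$, and start with class $y$ as one cluster. Let $\bar{\mathbf v}_i$ be the mean of the cluster containing $i$, and define the energy $E=\sum_i\|\bar{\mathbf v}_i\|^2\in[0,n_y]$.

Given $\mathbf u$, split each cluster according to whether $r_i(\mathbf u)>0$. The new means $\bar{\mathbf v}_i'$ and energy $E'$ satisfy $E'-E=\sum_i\|\bar{\mathbf v}_i'-\bar{\mathbf v}_i\|^2$. No new cluster is mixed, so the contribution of the class to $J(\mathbf u)$ before the split was at most

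$$\|\mathbf u\|\sum_i\|\bar{\mathbf v}_i'-\bar{\mathbf v}_i\|\le\|\mathbf u\|\sqrt{n_y(E'-E)}.$$

Split whenever this contribution exceeds $n_y\|\mathbf u\|/\sqrt t$ for some $\mathbf u$. Each round adds more than $n_y/t$ to the energy, so at most $2^{t-1}\le k/2$ clusters result. Now use (2.2) and $\|\widetilde{\mathbf u}\|\le\sqrt{nT}$.

For the lower bound, put

$$d=\lceil2048\ln k\rceil,\qquad\sigma^2=16\lambda/\chi^2\le\tfrac12,\qquad\varepsilon=\min\{\tfrac12,\ 1/(\sigma\sqrt{2d})\}.$$

Let $n$ be a multiple of $2^{d+1}$, and work in $\mathbb R^{d+1}$ with basis $\mathbf e_0,\dots,\mathbf e_d$. The positive class has $n/2$ vectors $\sigma(\mathbf e_0+\varepsilon\zeta)$, with each $\zeta\in\{\pm1\}^d$ occurring equally often. The negative class has $n/2$ copies of $\sigma\mathbf e_j$, for an index $1\le j\le d$ chosen below. All norms are at most 1.

Draw a positive datum uniformly, let $C$ be its cluster, and put $m_l=\mathbb E[\zeta_l\mid C]$. For any fixed seed, entropy subadditivity gives

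$$d\ln2-\ln k\le H(\zeta\mid C)\le\sum_l\big(\ln2-\tfrac12\mathbb E\,m_l^2\big).$$

The positive clusters do not depend on $j$. We may therefore choose $j$ so that $\mathbb E|m_j|\le1/32$, on average over the seed.

Fix the seed again. Write $\mathbf z=\sigma\mathbf u_\alpha/T$, and let $\bar\alpha$ be the mean coefficient of the negative class. With expectations over the positive class,

$$\mathbf z=4\,\mathbb E[\alpha(\mathbf e_0+\varepsilon\zeta)]+4\bar\alpha\,\mathbf e_j.$$

Give coefficient $(1+\varepsilon)/2$ to the positive data with $\zeta_j=-1$, zero to the other positive data, and $(1+\varepsilon+\varepsilon^2)/4$ to the negative data. This yields $\mathbf z=(1+\varepsilon)\mathbf e_0+\mathbf e_j$, which is optimal by Property I. The nonzero coefficients lie in $[1/4,3/4]$. Using Property I again and averaging residuals within these two groups, the approximate solution $\mathbf z$ satisfies

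$$\Delta\ge\tfrac1{16}|1-z_0+\varepsilon z_j|+\tfrac18|1-z_j|\ge\tfrac1{16}(1+\varepsilon-z_0).$$

Put $\mu=\mathbb E[\widetilde\alpha\zeta]$. Since $\widetilde\alpha$ is constant on clusters, $|\mu_j|\le\mathbb E|m_j|$. Also $\mathbb E\widetilde\alpha=z_0/4$ and

$$\langle\mathbf z,\mu\rangle=4\varepsilon\|\mu\|^2+4\bar\alpha\mu_j\ge-4|\mu_j|.$$

Property IV for the positive class states that $z_0(1-z_0)/4-\varepsilon\langle\mathbf z,\mu\rangle\ge0$. Hence $z_0\le1+16\varepsilon|\mu_j|$. Averaging over the seed gives $\mathbb E\Delta\ge\varepsilon/32$. ■

## 4 Discussions

We have not used the stability lemma of [5, Lemma 3.2], because it fails as stated. As it permits any partitioning rule, comparison with a common neighboring dataset would force any two $k$-cluster partitions of $\mathcal D$ to give functions within $2\eta$. Take $\chi=1$, $\lambda=1/16$, and positive data on the line, half at $0$ and half at $1$. Separating the two locations gives $\widetilde w=1$, whereas two evenly mixed clusters give $\widetilde w=2$, for every $n$ divisible by four. The faulty step is the inequality $(1-f_1)^+-(1-f_2)^+\le f_2-f_1$, which is false when $f_1>f_2\ge1$.

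A PAC bound of the same shape remains valid. Since $\|\widetilde{\mathbf w}\|^2\le1/(2\lambda)$, Rademacher bounds [2] give $\operatorname{err}(\widetilde f)\le R_{\rm emp}(\widetilde f)+O(\sqrt\eta+\sqrt{\ln(e/\delta)/n})$ for all partitions, with probability $1-\delta$. Theorem 3.1 determines the worst-case cost of using $k$ representatives in any bound of this form.

The bound on $\Delta$ does not follow from uniform closeness to the exact SVM. On the dataset of Lemma 3.4, the two cases of its proof show that every partition has $\chi\|\widetilde{\mathbf w}-\mathbf w^*\|=\Omega(\eta\sqrt n/k)$. Bounding the loss by this distance gives away a factor $\sqrt n$.

The closest earlier analysis is that of Park and Klabjan [13]. They showed that the reduced optimum is a lower bound on the exact one, and that the approximate SVM is exact when no cluster crosses its margin hyperplane. Equation (2.2) is a quantitative form of their criterion. The new step is Lemma 3.1, which makes the defect small with a fixed number of clusters. Casey, Wang and Li [6] bound gradient errors for a different, model-dependent kind of representative.

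Several techniques are borrowed. Deriving pointwise inequalities from a discrete maximizer of a quadratic goes back to Bang [1], and unbiased rounding is standard. The upper bound in Theorem 3.4 uses the energy increment of Frieze and Kannan [7], and the entropy estimate follows the proof of Chang's inequality in [11]. The rate $1/\sqrt{\log k}$ is known for the covariance lost by averaging clusters [3, 12]. Theorem 3.4 shows that it also governs the risk of the trained classifier.

## 5 Conclusion

For the parameter range of Theorem 3.1, we have determined how closely the best $k$ cluster centers can match the exact SVM in hinge loss and in regularized risk. Two centers per class give a fast PAC bound, but they must be chosen with both classes in view. It remains open whether such a partition can be found faster than the exact SVM, and whether the logarithm in Theorem 3.2(ii) can be removed, as it can for the exact hard-margin SVM [10].

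## Appendix: Duality

Properties I and II follow by expanding squares. Property III is SVM duality for the reduced dataset. The exact SVM is the case of singleton clusters.

- **Property I**: For all $\mathbf u$ and $\alpha\in[0,1]^n$,
$$P(\mathbf u)-Q(\alpha)=\tfrac12\|\mathbf u-\mathbf u_\alpha\|^2+\sum_i\big(r_i(\mathbf u)^+-\alpha_ir_i(\mathbf u)\big).$$
Each summand is nonnegative, and is at least $|r_i|/4$ if $\alpha_i\in[1/4,3/4]$. If all summands vanish at $\mathbf u=\mathbf u_\alpha$, then $\alpha$ and $\mathbf u_\alpha$ are optimal.
- **Property II**: $Q(\alpha+\mathbf h)-Q(\alpha)=\sum_ih_ir_i(\mathbf u_\alpha)-\frac12\|\mathbf u_{\mathbf h}\|^2$. In particular, if the $h_i$ are independent with mean zero, then $\mathbb E\,Q(\alpha+\mathbf h)\ge Q(\alpha)-\frac12\sum_i\mathbb E\,h_i^2$.
- **Property III**: The minimum of $P-J$ equals $V(\mathcal P)$ and is attained at $\widetilde{\mathbf u}$. Every $\alpha\in[0,1]^n$ that is constant on clusters satisfies $\frac12\|\widetilde{\mathbf u}-\mathbf u_\alpha\|^2\le V(\mathcal P)-Q(\alpha)$.
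- **Property IV**: Over either class, $\sum_i\widetilde\alpha_ir_i(\widetilde{\mathbf u})\ge0$, since scaling down the coefficients of that class cannot increase $Q$. Consequently,
$$\|\widetilde{\mathbf u}\|^2\le T\sum_i\widetilde\alpha_i\le\min\{2V(\mathcal P),\ nT\}.$$
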